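# Non-Unique Optimal Labelings on the Noisy Grid via Secret Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric Labeling is studied on the 4-connected grid with unit edge weights, with independent Gaussian noise added to the label costs. Consider any semimetric that is not submodular under any ordering of the labels, such as the three-label Potts distance, and any sufficiently small noise variance. A bounded, stationary and ergodic field of label costs is constructed for which, almost surely, two optimal labelings of the infinite grid disagree on a set of positive density. The analogous statement holds for Gibbs states at low temperature. This disproves the averaged form of the two-dimensional uniqueness conjecture of Dario, Harel and Peled; the case of translation-invariant energies remains open. It also follows that near-optimal cost forces a labeling to be close to the optimal one, for all label costs and all positive noise levels, exactly when the distance is submodular.

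## 1 Introduction

In the Metric Labeling problem [1], every vertex $p$ of a graph receives a label $f(p)$ from a finite set $L$. Label $a$ costs $c_{p,a}$ at $p$, and neighbors labeled $a,b$ pay a distance $d_{ab}$. We require only that $d$ be a semimetric: symmetric, zero on the diagonal and positive elsewhere. Our graph is the pixel grid with unit weights, and the label costs carry noise:

$$C(f)=\sum_p\big(c_{p,f(p)}+\sigma\eta_{p,f(p)}\big)+\sum_{pq}d_{f(p)f(q)}. \tag{1}$$

The $\eta_{p,a}$ are independent standard Gaussians, and $\sigma>0$ does not depend on the size of the grid.

The primal-dual algorithms of Komodakis and Tziritas [2] return a labeling together with a per-instance suboptimality bound. In their stereo experiments, on a grid with equal weights, the average bounds are within 3% of one. Such a bound concerns the cost, whereas the user wants the labeling. Noise removes exact ties. Does it also prevent two very different labelings from being nearly tied?

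Two lines of work bear on this question. The first assumes that the instance is close to a stable one, and then converts a small gap in cost into a small Hamming distance [3]. The second relies on the noise alone. Imry and Ma [4] predicted, and Aizenman and Wehr [5] proved, that in two dimensions arbitrarily weak noise makes label frequencies insensitive to distant boundary conditions. For the random-field Ising model, the influence on an individual label decays exponentially [6, 7]. Dario, Harel and Peled [8] gave a quantitative result on frequencies for general systems, without assuming translation invariance. They conjectured that, in the same generality, the boundary can influence only a vanishing fraction of the individual labels.

This paper makes the following contributions.

- **A counterexample.** Let $d$ be non-submodular and let $\sigma$ be small. There is a stationary ergodic cost field with finitely many values for which, almost surely, two optimal labelings of $\mathbb Z^2$ disagree with positive density. The corresponding statement holds for Gibbs states at low temperature (Theorem 6.2). Thus the averaged conjecture of [8] fails already for the nearest-neighbor ferromagnetic Potts model with three labels and inhomogeneous label costs.
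- **A dichotomy for suboptimality bounds.** For submodular $d$, nearly optimal labelings of a noisy instance are close to the optimal one (Theorem 2.1). For every other $d$ and small $\sigma$, there are $n\times n$ instances on which excess cost $o(n^2)$ allows a constant expected fraction of wrong labels (Corollary 7.1).
- **A limit on local methods.** Under the same assumptions, no rule that sees only the costs within distance $o(n)$ of each pixel recovers almost all of the optimal labeling on every instance.

Our cost fields are inhomogeneous. The results do not settle the translation-invariant part of the conjecture, which includes the Potts model with $c=0$. The noise level and the density obtained are extremely small constants.

The closest construction is that of Balasubramanian, Davydova, Lin and Thorngren [9], a two-dimensional classical spin model that is thermally and perturbatively stable. They list incongruence of states among the properties they expect but do not prove. The proof below borrows hierarchical error correction from Gács [10], secret sharing from Shamir [11], and the hiding of a circuit's wires from Ishai, Sahai and Wagner [12]. Its contour argument follows Ding and Zhuang [13], with coarse-graining as in Fisher, Fröhlich and Spencer [14]. The main new step is Lemma 3.2, a superconcentration estimate in the sense of [15] that can be iterated over scales.

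## 2 Labeling with noisy costs

### 2.1 Optimal labelings and Gibbs states

On a finite set of pixels, the Gibbs distribution at inverse temperature $\beta$ gives $f$ probability proportional to $e^{-\beta C(f)}$. The optimal labeling is almost surely unique, and for $\beta=\infty$ we take the point mass on it.

A labeling of $\mathbb Z^2$ is *optimal* if no change of finitely many labels lowers (1). A *Gibbs state* is a probability measure on labelings of $\mathbb Z^2$ whose conditional law on each finite set, given the other labels, is the Gibbs distribution.

Write $\mu_p$ for the marginal of $\mu$ at $p$, $\|\cdot\|_{TV}$ for total variation distance, and $B_\rho=\{-\rho,\dots,\rho\}^2$. Let $\mu^\tau$ be the Gibbs distribution on $B_\rho$ with outside labeling $\tau$. For the energy (1), the result and conjecture of [8] read as follows.

**Rounding Theorem** ([8, Theorem 1]). *There are $a_1,a_2>0$, depending only on $d$ and $\sigma$, such that for every cost field, every finite $\beta>0$ and every $\rho\ge3$ the following holds with probability at least $1-e^{-a_1\rho}$. For each label $a$, the frequency $|B_\rho|^{-1}\sum_p\mu_p^\tau(a)$ varies with $\tau$ by at most $a_2(\log\log\rho)^{-1/4}$.*

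**Averaged Uniqueness Conjecture** ([8, Conjecture 2.1, (2.9)], also proposed there for $\beta=\infty$). *For every cost field, almost surely,*

$$\sup_{\tau,\tau'}\frac1{|B_\rho|}\sum_{p\in B_\rho}\|\mu_p^\tau-\mu_p^{\tau'}\|_{TV}\longrightarrow0. \tag{2}$$

### 2.2 The submodular case

Call $d$ *submodular* if the labels can be ordered so that

$$d_{aa'}+d_{bb'}\le d_{ab'}+d_{ba'}\qquad\text{whenever }a<b,\ a'<b'. \tag{3}$$

Three labels at equal mutual distances rule this out. Hence none of the three distances in the experiments of [2] is submodular. Part (a) below is the monotonicity argument already noted in [8].

**Theorem 2.1.** *Let $d$ be submodular and $\sigma>0$.*

**(a)** *Statement (2) holds for every cost field and every $\beta\in(0,\infty]$.*

**(b)** *For every $\delta>0$ there is $\zeta>0$ such that the following holds for all large $n$ and all cost fields on the $n\times n$ grid. The largest Hamming distance from the optimal labeling to a labeling of excess cost at most $\zeta n^2$ has expectation at most $\delta n^2$.*

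**Proof:** (a) By Holley's inequality [16], each probability $\mu^\tau(f(p)\ge a)$ lies between its values for the lowest and the highest $\tau$. Sum over $p$ and $a$. On the event of the Rounding Theorem, the left side of (2) is at most $|L|^2a_2(\log\log\rho)^{-1/4}$. The constants do not depend on $\beta$, so the estimate passes to $\beta=\infty$. Now apply the Borel–Cantelli lemma.

(b) Tile the interior of the grid by translates of $B_\rho$ separated by single lines of pixels. Call a window *regular* if the estimate of (a) holds there and, for every boundary labeling, its best interior labeling beats all others by at least $\sqrt\zeta$. Gaussian densities are bounded, so a window is irregular with probability at most $e^{-a_1\rho}+O_\rho(\sqrt\zeta)$, uniformly in $c$.

A labeling of excess cost at most $\zeta n^2$ is optimal, given its own boundary values, in all but $\sqrt\zeta n^2$ of the regular windows. In those windows (a) bounds its distance from the optimal labeling. Choose $\rho$ large, then $\zeta$ small, then $n$ large. □

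### 2.3 An intuitive view of the construction and some terminology

Suppose a value is stored by repetition on an $M\times M$ square. Cutting the square costs order $M$. The noise also favors one value over another by order $\sigma M$, so enlarging the square gains nothing.

We instead split the value into shares and repeat each share. Many lists of shares represent the same value, and the system selects the cheapest. The cheapest lists for two values turn out to have nearly equal cost, although they differ in almost every share. Repeating this at all scales makes the noise negligible while keeping the stored values visibly different.

Fix a sufficiently large absolute constant $k$. For $j\ge0$, let $\mathbb F_j$ be the field with $\ell_j=2^{k+j}$ elements, and put

$$M_j=\ell_j^3,\qquad R_j=M_j/1600,\qquad N_j=\prod_{i<j}M_i,\qquad P_j=\prod_{i<j}R_i .$$

"Linear" always means $\mathbb F_2$-linear, where $\mathbb F_2$ in this phrase alone denotes the two-element field. The letter $A$ denotes constants that depend only on $k$ and $d$ and may change from line to line.

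A *parity system of level $j$* is a square grid of *sites*, of side at least 2, with three variables in $\mathbb F_j$ at each site and a linear map $\partial_{vv'}:\mathbb F_j^6\to\mathbb F_j^6$ for each edge. An assignment $x$ *violates* $vv'$ if $\partial_{vv'}(x_v,x_{v'})\ne0$. We write $\partial x$ for the list of all these values, and $|x|$ for the number of sites with $x_v\ne0$.

Suppose the additive group of assignments acts on a probability space $(\Omega,\mathbb P)$ by measure-preserving maps $\omega\mapsto\omega+e$. A bounded function $F$ on $\Omega$ is *$\alpha$-tame* if it is invariant under $\ker\partial$ and

$$\mathbb E\exp\Big(\lambda\,\frac{F(\omega+e)-F(\omega)}{\alpha}\Big)\le\exp(\lambda^2|e|)\qquad\text{for all }e\text{ and }|\lambda|\le1. \tag{4}$$

Later $F$ will be a free energy, and $\alpha$ will measure the strength of the noise.

## 3 Refining a parity system

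### 3.1 Constructing the refined system

From a system $S$ of level $j+1$ we build a system $S'$ of level $j$, whose side is $M_j$ times larger. Drop the index $j$ and set

$$T=2\ell^2,\qquad r=(M-T)/\ell,\qquad D=\lceil\sqrt\ell\,\rceil .$$

**The code.** Identify the values of a site of $S$ with a linear subspace of $\mathbb F^6$. Let $\mathcal C\subset\mathbb F^\ell$ consist of the evaluation tables of the polynomials of degree less than $D+6$ whose top six coefficients lie in this subspace. Let $\pi$ read these six coefficients, and let $\mathcal C_0=\ker\pi$. Let $\mathrm{Enc}$ be the linear right inverse of $\pi$ that sets the other coefficients to zero.

A nonzero word of $\mathcal C$ has at most $D+5$ zeros. Any $D$ coordinates of a word of $\mathcal C_0$ can be prescribed freely.

**Cores and corridors.** The *block* of a site $v$ is $Mv+[0,M)^2$, and its *core* is $Mv+[0,r\ell)^2$. Between adjacent cores lies a rectangular *corridor* of width $T$. The *region* of $v$ is its core together with the adjoining corridors. Let $E_v$ be the set of edges of $S'$ with an endpoint in this region. An edge belongs to at most four of the sets $E_v$.

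**Wires and sheets.** Every row and every column of a core carries a *wire*, which continues through the corridors at its ends. A wire uses one variable at each site that it passes, and equations make consecutive variables equal. Exactly two wires pass each site of a core or corridor, which leaves a third variable available.

For each residue $i$ modulo $\ell$, the $r$ row wires and $r$ column wires of $v$ with index congruent to $i$ form the *sheet* $(v,i)$. Wherever two wires of one sheet cross, an equation makes them equal.

**Tests.** Consider a corridor between horizontal neighbors $v,v'$; the other case is symmetric. Divide it into $r$ *lanes* of $\ell$ consecutive rows. Divide each lane into $\ell$ *rounds* of $2\ell$ consecutive columns. In each column of a lane, the wires of $v$ and $v'$ display two words $Y,Y'\in\mathbb F^\ell$.

Call $(Y,Y')$ *allowed* if $Y,Y'\in\mathcal C$ and $\partial_{vv'}(\pi Y,\pi Y')=0$. The allowed pairs are the common zeros of $2\ell$ linear maps $\mathbb F^{2\ell}\to\mathbb F$. Every round tests each of these maps in one column. The third variables of that column are *accumulators*: equations make them the running sums of the map, and a final equation requires the total to vanish.

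Every equation involves one site or two adjacent sites. Attach it to an edge containing those sites, keeping test equations inside their corridor. No edge receives more than six equations, so this defines $S'$. Variables not mentioned are unconstrained.

### 3.2 Lifting and decoding

Given words $X=(X_v)$, let $W(X)$ be the assignment that puts $X_{v,i}$ on the whole sheet $(v,i)$, the correct running sums on the accumulators, and zero elsewhere. The *lift* of an assignment $z$ of $S$ is $\iota z=W((\mathrm{Enc}\,z_v)_v)$. Both maps are linear.

Conversely, let $x$ be an assignment of $S'$. A wire is *broken* if two consecutive variables on it differ. Suppose fewer than $r$ equations of the sheet $(v,i)$ fail. Then some row wire and some column wire are unbroken and satisfy all their crossing equations. Hence all unbroken wires of the sheet carry one value, which we call $X_{v,i}$. If at least $r$ equations fail, put $X_{v,i}=0$.

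Call a wire *wrong* if it is broken or carries a value other than $X_{v,i}$. In both cases a sheet has at most twice as many wrong wires as failed equations.

The *decoding* $z$ of $x$ is obtained by letting $z_v$ be the image under $\pi$ of a word of $\mathcal C$ nearest to $X_v$. Let $t_v$ count the edges of $E_v$ violated by $x$. The site $v$ is *clean* if $t_v=0$, and *dirty* otherwise.

**Properties 3.1.**

**(a)** *$W(G)\in\ker\partial$ whenever all $G_v\in\mathcal C_0$. For any assignment $z$ of $S$, the vector $\partial\iota z$ is supported in the corridors, and its part in the corridor of $vv'$ is a linear function of $\partial_{vv'}z$. In particular, $\iota$ maps $\ker\partial$ into $\ker\partial$.*

**(b)** *If the decoding of $x$ violates $vv'$, then $t_v+t_{v'}\ge M/100$.*

**(c)** *If $v$ is clean, then its sheets carry the word $X_v$, which lies in $\mathcal C$.*

**(d)** *If $z$ is the decoding of $x$, then $x=\iota z+e+w$, where $w\in\ker\partial$ and $e$ is supported in the regions of dirty sites.*

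**Proof:** (a) An assignment $W(X)$ can fail only final test equations. Pairs from $\mathcal C_0$ are allowed. The test values of $\iota z$ in a corridor are linear in $(z_v,z_{v'})$ and vanish when $\partial_{vv'}z=0$, so they factor through $\partial_{vv'}$.

(b) Suppose $t_v+t_{v'}<M/100$. The wrong wires of $v$ and $v'$, together with the failed equations in their corridor, number at most $18(t_v+t_{v'})<r\ell/4$. Some lane contains fewer than $\ell/4$ of them, so one of its rounds has no failed equation. That round displays an allowed pair whose words are within distance $\ell/4$ of $X_v$ and $X_{v'}$. Since $\mathcal C$ has minimum distance greater than $\ell/2$, these are the nearest codewords. Thus the decoding satisfies $vv'$.

(c) All sheet equations of $v$ hold, and every round in a corridor at $v$ displays an allowed pair.

(d) Put $G_v=X_v+\mathrm{Enc}\,z_v\in\mathcal C_0$ for clean $v$, and $G_v=0$ for dirty $v$. Let $w$ be $W(G)$ plus the restriction of $x$ to the unconstrained variables. Outside the dirty regions, $x$ and $\iota z+w$ agree on all wires, and hence on all accumulators. □

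### 3.3 Refinement weakens the noise

A site of $S$ occupies about $M^2$ sites of $S'$, so (4) alone suggests that $\alpha$ grows by a factor of order $M$. The freedom in choosing the shares gives a smaller factor.

**Lemma 3.2.** *Let $\gamma=\ell^{-1/12}$. If $F$ is $\alpha$-tame for $S'$, then it is $24\gamma M\alpha$-tame for $S$, under the action $\omega\mapsto\omega+\iota e$.*

**Proof:** Invariance follows from Property 3.1(a). Scale so that $\alpha=1$. Fix $e\ne0$ with support $V$, and put $g=\iota e$ and $G(\omega)=F(\omega+g)-F(\omega)$. Since $G(\omega+g)=-G(\omega)$, we may assume $0<\lambda\le1$.

Let $\nu_0$ have density proportional to $\exp(\lambda G/(24\gamma M))$, and set

$$K=\mathrm{KL}(\nu_0\|\mathbb P),\qquad\Theta=\lambda|e|+K/\lambda .$$

The measure $\nu_0$ is invariant under $\ker\partial$, and

$$\log\mathbb E\exp\Big(\frac{\lambda G}{24\gamma M}\Big)=\frac{\lambda\,\mathbb E_{\nu_0}G}{24\gamma M}-K .$$

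It therefore suffices to prove $\mathbb E_{\nu_0}G\le24\gamma M\Theta$. We construct a $g$-invariant measure $\nu_2$ such that

$$|\mathbb E_{\nu_0}\Phi-\mathbb E_{\nu_2}\Phi|\le12\gamma M\Theta\quad\text{for every 1-tame }\Phi. \tag{5}$$

Applying (5) to $F$ and to $F(\cdot+g)$ then finishes the proof.

We use the following consequence of (4) and the variational formula for relative entropy [17]. Let $(\omega,I)$ have law $\mathbb Q$, where $I$ takes finitely many values and determines an assignment $h$ of $S'$. For any reference law $\kappa$ of $I$ and any $0<\theta\le1$,

$$\big|\mathbb E_{\mathbb Q}[\Phi(\omega+h)-\Phi(\omega)]\big|\le\theta\,\mathbb E_{\mathbb Q}|h|+\theta^{-1}\mathrm{KL}(\mathbb Q\,\|\,\mathbb P\times\kappa). \tag{6}$$

**Step 1: smoothing.** Let $Z$ be the set of accumulators in corridors adjoining $V$. Starting from $\nu_0$, add a uniformly random assignment supported on $Z$. Then, for a time $t\le\gamma^2$, shift each sheet of each $v\in V$ at rate one by an independent uniform element of $\mathbb F$. Call the resulting law $\nu_1$.

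We have $|Z|\le4TM|e|\le4\gamma^2M^2|e|$, and the sheets of one site contain at most $4M^2$ variables. Thus the total shift $h$ is independent of $\omega$ and satisfies $\mathbb E|h|\le8\gamma^2M^2|e|$. By (6) with $\theta=\lambda/(\gamma M)$,

$$|\mathbb E_{\nu_0}\Phi-\mathbb E_{\nu_1}\Phi|\le8\gamma M\Theta. \tag{7}$$

**Step 2: choosing the time.** Let $\psi$ be the density at time $t$ and let $\varphi=\sqrt\psi$. With norms in $L^2(\mathbb P)$, define

$$\mathcal E_v=\sum_i\mathbb E_{u\in\mathbb F}\big\|\varphi-\varphi(\cdot+u\mathbf 1_{(v,i)})\big\|^2 .$$

All densities here are bounded above and below. The inequality $(a-b)(\log a-\log b)\ge4(\sqrt a-\sqrt b)^2$ shows that $\mathbb E[\psi\log\psi]$ decreases at rate at least $2\sum_v\mathcal E_v$. It starts at most at $K$, by convexity, and it is nonnegative. We can therefore choose $t\le\gamma^2$ with $\sum_v\mathcal E_v\le K/(2\gamma^2)$.

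Fix $v\in V$. The group $\mathbb F^\ell$ acts by shifting the sheets of $v$. Decompose $\varphi=\sum_\chi\varphi_\chi$ orthogonally according to its characters. A shift by a word of $\mathcal C_0$ differs from an element of $\ker\partial$ only on $Z$, so it preserves $\varphi$. Hence only characters trivial on $\mathcal C_0$ occur. If such a character is nontrivial, the number $|\chi|$ of coordinates that it involves exceeds $D$. Consequently

$$\mathcal E_v=2\sum_\chi|\chi|\,\|\varphi_\chi\|^2\ge2D\sum_{\chi\ne1}\|\varphi_\chi\|^2 .$$

Let $g_v$ be the shift of the sheets of $v$ by $\mathrm{Enc}\,e_v$. Then $\|\varphi-\varphi(\cdot+g_v)\|^2\le4\sum_{\chi\ne1}\|\varphi_\chi\|^2$. As $D\ge\gamma^{-6}$,

$$\sum_{v\in V}\|\varphi-\varphi(\cdot+g_v)\|^2\le\frac K{\gamma^2D}\le\gamma^4K. \tag{8}$$

**Step 3: symmetrizing with few shifts.** Draw $\omega$ from $\nu_1$ and go through $V$ in a fixed order. If the current point is $\omega'$ and its law has density $\psi'$, add $g_v$ with probability

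$$q_v=\frac{\big(\psi'(\omega')-\psi'(\omega'+g_v)\big)_+}{2\psi'(\omega')} .$$

The new density is $\frac12(\psi'+\psi'(\cdot+g_v))$. The final law $\nu_2$ is thus invariant under every $g_v$ and under shifts on $Z$, and hence under $g$.

Directly from the definition, $\mathbb Eq_v^2\le\|\sqrt{\psi'}-\sqrt{\psi'(\cdot+g_v)}\|^2$. The density $\psi'$ is an average of translates of $\psi$, and $(\sqrt a-\sqrt b)^2$ is jointly convex. So (8) gives $\sum_v\mathbb Eq_v^2\le\gamma^4K$.

Let $I\subseteq V$ be the set of shifts performed, and let $\mathbb Q$ be the law of $(\omega,I)$. Let $\kappa$ include each $v$ independently with probability $q=\lambda\gamma^2\le\frac12$. Then

$$\sum_v\mathbb E\big(q+q_v^2/q\big)\le\gamma^2\Theta .$$

Since $2q_v\le q+q_v^2/q$, the total shift $h$ has $\mathbb E|h|\le2M^2\gamma^2\Theta$. The relative entropy of a $q_v$-coin with respect to a $q$-coin is at most $(q_v-q)^2/(q(1-q))\le2(q+q_v^2/q)$. By the chain rule,

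$$\mathrm{KL}(\mathbb Q\|\mathbb P\times\kappa)\le K+2\gamma^2\Theta\le2\Theta .$$

Now (6) with $\theta=1/(\gamma M)$ gives $|\mathbb E_{\nu_1}\Phi-\mathbb E_{\nu_2}\Phi|\le4\gamma M\Theta$. Together with (7), this proves (5). □

## 4 Contours

### 4.1 The hierarchy and its contours

Fix $J\ge1$. Let $S_J$ be the level-$J$ system on $2\times2$ sites in which every $\partial_{vv'}$ is the identity. Its only solution is zero. For $j<J$, let $S_j$ be the refinement of $S_{j+1}$.

Given an assignment $x_0$ of $S_0$, let $x_{j+1}$ be the decoding of $x_j$. A *node of level $i$*, for $1\le i\le J$, is a site $v$ of $S_i$, placed at the point $N_iv$. It is dirty or clean according to $x_{i-1}$. Its *parent* is the site of $S_{i+1}$ whose block contains it; sites of $S_0$ have parents in the same way.

Two nodes are *adjacent* if their levels $i\le i'$ differ by at most one and their positions are within $\ell_\infty$-distance $2N_{i'}$. A node of level $i$ has at most $A^i$ neighbors. Distinct non-adjacent nodes of the same level have disjoint sets $E_v$.

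A *contour* $\Gamma$ is a connected component of dirty nodes, together with the following data. For $j<J$, let $s_j$ be the restriction of $\partial x_j$ to the union of the sets $E_v$ over the nodes $v\in\Gamma$ of level $j+1$. Let $s_J=\partial x_J$ if $\Gamma$ reaches level $J$, and $s_J=0$ otherwise. Let $n_j$ count the edges on which $s_j\ne0$. The *size* of $\Gamma$ is $n_0$.

**Properties 4.1.**

**(a)** *A contour of size $n$ has $n_j\le n/P_j$. If it contains a node of level $i$, then $n\ge P_{i-1}\ge2^{i-1}$.*

**(b)** *There are assignments $u_j$ of $S_j$ with $\partial u_j=s_j$ and $|u_j+\iota u_{j+1}|\le A^{j+1}n_j$, where $\iota u_{J+1}$ is read as zero.*

**(c)** *Fix a node $o$ and $n\ge P_j$. Over all $x_0$ and all contours of size $n$ containing $o$, the pair $(s_j,s_{j+1})$ takes at most $\exp(A^{j+1}n/P_j)$ values, where $s_{J+1}=0$.*

**Proof:** We first show the following.

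$(*)$ *An edge violated by $x_{j+1}$ has a dirty endpoint. It lies in the support of $s_{j+1}$ exactly when its dirty endpoints belong to $\Gamma$.*

The first claim follows from Property 3.1(b). For $j+1=J$, the second holds because all nodes of level $J$ are adjacent. Otherwise the edge lies in $E_u$ for some node $u$ of level $j+2$, and every such $u$ is dirty and adjacent to both endpoints.

(a) By $(*)$ and Property 3.1(b), each edge in the support of $s_{j+1}$ accounts for at least $M_j/100$ edges in the support of $s_j$, counted with multiplicity. Each of the latter is counted at most 16 times in all. So $n_{j+1}\le n_j/R_j$. A node of level $i$ forces $n_{i-1}\ge1$.

(b) Take $u_J=x_J$ if $\Gamma$ reaches level $J$, and $u_J=0$ otherwise. Then $|u_J|\le2n_J$. For $j<J$, write $x_j=\iota x_{j+1}+e+w$ as in Property 3.1(d). Let $e'$ be the restriction of $e$ to the regions of the level-$(j+1)$ nodes of $\Gamma$, and put $u_j=\iota u_{j+1}+e'$. There are at most $4n_j$ such nodes, which gives the bound on $|e'|$.

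The sets $E_v$ of these nodes are disjoint from those of the other dirty nodes of that level. Restriction to their union therefore turns $\partial e$ into $\partial e'$. By $(*)$ and Property 3.1(a), it turns $\partial\iota x_{j+1}$ into $\partial\iota u_{j+1}$. Hence $s_j=\partial u_j$.

(c) It suffices to count the values of $s_j$, because either $s_{j+1}=0$ or the same count applies to it. For $j=J$ there are at most $\ell_J^{12}$ values. Otherwise put $i=j+1$. Once the level-$i$ nodes of $\Gamma$ are known, there are at most $\exp(A^in/P_j)$ choices for $s_j$. It remains to describe these nodes, assuming there are some.

Walk around a spanning tree of $\Gamma$, starting at $o$. There are at most $4n/P_{i'-1}$ nodes of level $i'$, so at most $A^{i'}n/P_{i'-1}$ steps have their higher endpoint at that level. The ratio $N_{i'}/P_{i'-1}$ increases with $i'$. Thus the steps with $i'\le i$ have total length at most $A^iN_in/P_j$ in the plane.

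Replace each excursion below level $i$ by a shortest path in the grid of level $i$. If $o$ lies below level $i$, start instead from its ancestor at level $i$ and omit the final descent. The inserted paths have at most $A^in/P_j$ steps in total. The new walk starts at a fixed node, stays at levels at least $i$, and visits every level-$i$ node of $\Gamma$.

A step whose higher endpoint has level $i'$ can be named with $Ai'$ bits. One more bit says whether the node reached is in $\Gamma$. Since $R_j\to\infty$, the length of this description is at most

$$\sum_{i'\ge i}A^{i'}n/P_{i'-1}\le A^in/P_j,$$

with a larger $A$ on the right. □

### 4.2 The effect of the noise on a contour

**Lemma 4.2.** *There is an absolute constant $A_1$ with the following property. Let $F$ be $\alpha$-tame for $S_0$, and fix a node $o$ and an integer $n\ge1$. With probability at least $1-10^{-3}n^{-2}$, every possible contour of size $n$ containing $o$ satisfies*

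$$|F(\omega+u_0)-F(\omega)|\le A_1\alpha n .$$

**Proof:** For large $k$ we have $24\ell_j^{-1/12}M_j\le\ell_j^{-1/20}R_j$. By Lemma 3.2, $F$ is $\alpha_j$-tame for $S_j$, acting through the iterated lift $\iota^j$, with

$$\alpha_j\le\alpha P_j\,2^{-j(j-1)/40}.$$

By Properties 4.1(a,b), $u_j=0$ when $P_j>n$. Therefore

$$F(\omega+u_0)-F(\omega)=\sum_{j\le J:\,P_j\le n}\big[F(\omega+\iota^ju_j)-F(\omega+\iota^{j+1}u_{j+1})\big].$$

By invariance under $\ker\partial$, the $j$th term, as a random variable, depends only on $(s_j,s_{j+1})$. By (4), its absolute value exceeds $\alpha_j(|u_j+\iota u_{j+1}|+t)$ with probability at most $2e^{-t}$.

Take $t$ to be $20(1+\log n)$ plus the logarithm of the count in Property 4.1(c). Since $1+\log n\le(n/P_j)(1+\log P_j)$, we have $t\le A^{j+1}n/P_j$. There are at most $n$ relevant levels, so the total failure probability is at most $2n(\mathrm en)^{-20}\le10^{-3}n^{-2}$. Outside this event, the sum is bounded by

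$$\alpha n\sum_{j\ge0}A^{j+1}2^{-j(j-1)/40},$$

and the series converges. □

## 5 From parity systems to label costs

From now on $d$ is not submodular.

### 5.1 Constructing the cost field

We use a graph on pairs of labels, as in the study of conservative valued constraints [18]. Two ordered pairs $(a,b)$ and $(a',b')$, each of distinct labels, are *linked* if

$$d_{aa'}+d_{bb'}<d_{ab'}+d_{ba'} .$$

This relation is symmetric and reflexive, and it is preserved when both pairs are reversed.

**Lemma 5.1.** *A chain of links joins some pair $(a,b)$ to $(b,a)$.*

**Proof:** Suppose not. From every two mutually reversed components of the link graph choose one, and write $a<b$ when $(a,b)$ is in a chosen component. Then (3) holds, since its failure would link $(a,b)$ to $(b',a')$. For $a<b$, (3) says that $x\mapsto d_{ax}-d_{bx}$ does not decrease along $<$. This function increases strictly from $a$ to $b$, so there is no cycle $a<b<b'<a$. Hence $<$ is a total order and $d$ is submodular, a contradiction. □

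**Gates.** We give each pixel a *list* of one or two labels. Suppose two neighbors have linked pairs as lists. Adding label costs and a constant can turn their $2\times2$ cost table into any table with the same alternating sum. We can thus make it zero on the diagonal and positive at either one or both of the other entries, with any remaining entry zero. These tables express an implication and an equality between two bits. By Lemma 5.1, a path of equalities expresses negation on the list $\{a,b\}$. Let $\Delta$ be the least positive entry in these tables.

Take three bits, forbid any two from both being 1, and reward each 1 by $\Delta/3$. The cost is least precisely when all constraints hold and exactly one bit is 1. Otherwise it is larger by at least $\Delta/3$. Attaching an implication to each of the three bits gives a planar gadget for a clause with three literals.

The clauses $(x\vee z)$, $(y\vee z)$ and $(\neg x\vee\neg y\vee\neg z)$ now give a planar NAND gate. Equalities give fan-out, and NAND gates give planar crossovers [19]. Every Boolean circuit is therefore expressed by a planar network of maximum degree three, with its inputs on the outer face in any prescribed order.

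**Cells.** Represent each site of $S_0$ by $3k$ *terminal* pixels, one per bit. Color the faces of the site grid like a chessboard, including partial faces along the border. Each edge lies on one black face, and each site lies on two. In each black face place a network whose inputs are the terminals at its corners and whose outputs, at most $24k$ in number, are the bits of the maps $\partial_{vv'}$ on its sides. This network is a *cell*. Different cells share only terminals, and their union is planar.

There are finitely many types of cells. After subdividing edges by equalities, the whole network can therefore be drawn as an induced subgraph of the pixel grid, with a constant spacing $Q$ between sites. If $S_0$ has side $m$, the pixel grid has side $Q(m+1)$. Give every remaining pixel a one-label list, and cancel its interaction with network pixels by label costs. Put a large constant penalty on labels outside the lists, and add constants to make all label costs nonnegative.

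**Targets.** Let $\varepsilon=\Delta/(300k)$. For an assignment $\xi$ of $S_0$, charge $\varepsilon$ to each output whose value differs from the corresponding bit of $\partial\xi$, its *target*. Call the resulting cost field $c^\xi$. Its cost vectors come from a finite set depending only on $d$. The construction has the following properties.

**Properties 5.2.**

**(a)** *The field $c^\xi$ depends on $\xi$ only through the targets. Changing one target changes the costs of one pixel, by at most $\varepsilon$.*

**(b)** *Replacing a label outside its list by any label in the list lowers the noise-free cost by at least 1.*

**(c)** *For labelings that respect the lists, the noise-free cost is the sum of a constant independent of $\xi$, an excess for each cell, and $\varepsilon$ times the number of missed targets. Each excess is either zero or at least $100k\varepsilon$. For any terminal values, some labeling of the cell's interior has zero excess, and zero excess makes the outputs correct.*

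Since costs are local, (c) also describes changes on any set of pixels that respect the lists together with their neighbors. A labeling $f$ defines an assignment $y(f)$ of $S_0$ through its terminals, where a label outside the list is read as 0.

### 5.2 Dirty nodes are rare

Choose $\xi$ uniformly and independently of $\eta$. Put $\omega=(\xi,\eta)$ and $\omega+e=(\xi+e,\eta)$. For finite $\beta$, let $\mu^\xi$ be the Gibbs distribution of (1) with cost field $c^\xi$, and let $\mathcal Z(\xi,\eta)$ be its normalizing sum. Define

$$F(\omega)=-\frac1\beta\log\frac{\mathcal Z(\xi,\eta)}{\mathcal Z(0,\eta)} .$$

By Property 5.2(a), $F$ is bounded and invariant under $\ker\partial$.

A cell is *bad* if $|\sigma\eta_{p,a}|>\sqrt\sigma$ for some label $a$ and some pixel $p$ in the cell or next to it. Otherwise it is *good*. A cell is bad with probability at most $b(\sigma)$, where $b(\sigma)\to0$ as $\sigma\to0$. Cells more than a constant distance apart depend on disjoint sets of noise variables.

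To *repair* a good cell, first bring its pixels and their neighbors into their lists, without changing $y(f)$. Then, if its excess is positive, relabel its interior to make the excess zero. For small $\sigma$, Properties 5.2(b,c) show that this does not raise the noisy cost. A repair affects a fixed set of at most $A$ pixels and does not undo earlier repairs.

**Lemma 5.3.** *For every $\alpha>0$, the function $F$ is $\alpha$-tame for $S_0$ whenever $\sigma$ is small enough and $\beta\ge1/\sigma$, uniformly in $J$.*

**Proof:** Changing $\xi$ at one site changes $F$ by at most $24k\varepsilon$. If the cells at that site are good, there is a better bound. Given a labeling, repair these cells, add the change of $\xi$ to the site's terminals, and relabel the interiors to zero excess. Outputs and targets change together, so the cost in the new instance exceeds the old cost by at most $A\sqrt\sigma$. This map is at most $A$-to-one. Applying it in both directions shows that $F$ changes by at most $A\sqrt\sigma+A/\beta\le A\sqrt\sigma$.

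Fix $e$, and let $U$ count the sites of its support that touch a bad cell. Condition on $\eta$ and on $\xi$ outside the support. Then $F(\omega)$ and $F(\omega+e)$ have the same mean. The bounded differences inequality [17] and the Cauchy–Schwarz inequality bound the conditional expectation of the exponential in (4) by

$$\exp\big(A\lambda^2(\sigma|e|+U)/\alpha^2\big).$$

Split the sites into $A$ classes, within each of which the events counted by $U$ are independent. Hölder's inequality gives $\mathbb E\,\mathrm e^{wU}\le\exp(Ab(\sigma)|e|(\mathrm e^{Aw}-1))$ for $w\ge0$. Hence, for $|\lambda|\le1$, the left side of (4) is at most

$$\exp\Big(A\lambda^2|e|\big(\sigma/\alpha^2+b(\sigma)\mathrm e^{A/\alpha^2}\big)\Big).$$

For small $\sigma$ this is at most $\exp(\lambda^2|e|)$. □

**Lemma 5.4.** *There is $\sigma_*>0$, depending only on $d$, such that the following holds for $0<\sigma\le\sigma_*$, finite $\beta\ge1/\sigma$ and all $J$. Draw $\omega$, then draw $f$ from $\mu^\xi$, and put $x_0=y(f)+\xi$. Each node of level $i$ is dirty with probability at most $0.012\cdot2^{-i}$.*

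**Proof:** Apply Lemma 5.3 with $\alpha=\varepsilon/(4A_1)$. Fix the node $o$ and a size $n$. By Property 4.1(c), the contours of size $n$ containing $o$ have at most $\mathrm e^{An}$ possible vectors $s_0$.

We discard two events. The first is the exceptional event of Lemma 4.2. The second is that, for some possible $s_0$, more than $n/(14k)$ of its edges lie in bad cells. This requires at least $n/A$ well-separated cells to be bad, so its probability is at most $\mathrm e^{An}b(\sigma)^{n/A}\le10^{-3}n^{-2}$ for small $\sigma$.

Fix $\omega$ outside both events, a possible $s_0$, and a corresponding $u_0$. Let $\mathcal B$ be the set of labelings for which $\partial x_0$ agrees with $s_0$ on the support of $s_0$. Given $f\in\mathcal B$, repair the good cells containing these edges, and then replace $\xi$ by $\xi+u_0$.

In a repaired cell, the missed targets are the nonzero bits of $\partial x_0$. So each edge of $s_0$ in a good cell saves at least $\varepsilon$. Each of the others loses at most $6k\varepsilon$. The net saving is at least $\varepsilon n/2$. The repairs form a map that is at most $\mathrm e^{An}$-to-one, so

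$$\mu^\xi(\mathcal B)\le\mathrm e^{An-\beta\varepsilon n/2}\,\frac{\mathcal Z(\xi+u_0,\eta)}{\mathcal Z(\xi,\eta)}\le\mathrm e^{An-\beta\varepsilon n/4}.$$

Since $\beta\ge1/\sigma$, the sum of these bounds over $s_0$ is at most $10^{-3}n^{-2}$ for small $\sigma$.

Thus $o$ belongs to a contour of size $n$ with probability at most $3\cdot10^{-3}n^{-2}$. By Property 4.1(a), it remains only to sum over $n\ge2^{i-1}$. □

## 6 Non-uniqueness

### 6.1 Finite grids

**Theorem 6.1.** *Let $d$ be a semimetric that is not submodular. There are $\delta,\sigma_*>0$, a finite set of nonnegative cost vectors, and an unbounded sequence of sides $n$ with the following property. Let $0<\sigma\le\sigma_*$ and $|L|/(\delta\sigma)\le\beta\le\infty$. For each such $n$ there are cost fields $c,c'$ on the $n\times n$ grid, with values in that set, which agree outside one horizontal and one vertical strip of width $o(n)$. Under the same noise, their Gibbs distributions satisfy*

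$$\mathbb E\sum_p\|\mu_p-\mu'_p\|_{TV}\ge2\delta n^2 .$$

**Proof:** Take $n=Q(2N_J+1)$ and $\delta=1/(10Q^2)$. Let $g_J$ be an assignment of $S_J$ that is nonzero at all four sites, and put $g_j=\iota g_{j+1}$. We compare $c^\xi$ with $c^{\xi+g_0}$. They differ only in cells where $\partial g_0\ne0$. By Property 3.1(a), these cells lie in two strips around the corridors of the first refinement. The strips have width at most $An/\ell_{J-1}=o(n)$.

Let $\beta$ be finite. Given $\omega$, draw $f$ from $\mu^\xi$ and independently $f'$ from $\mu^{\xi+g_0}$. Put

$$x_0=y(f)+\xi,\qquad x'_0=y(f')+\xi+g_0,\qquad h_j=x_j+x'_j+g_j .$$

Then $h_0=y(f)+y(f')$. Since $\xi+g_0$ is uniform, Lemma 5.4 applies to both $x_0$ and $x'_0$.

Choose a uniformly random site $v_0$ of $S_0$, with ancestors $v_1,\dots,v_J$. With probability at least $0.92$, these ancestors and all four top nodes are clean for both assignments. In that case Property 3.1(b) gives $x_J=x'_J=0$, so $h_J(v_J)\ne0$.

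Suppose $v_{j+1}$ is clean for both assignments and $h_{j+1}(v_{j+1})\ne0$. By Property 3.1(c), its sheets in $h_j$ carry a word of $\mathcal C$ whose image under $\pi$ is $h_{j+1}(v_{j+1})$. This word is nonzero, so it has at most $\sqrt{\ell_j}+6$ zeros. The core fills all but a fraction at most $4/\ell_j$ of the block, and $v_j$ is uniform in the block. Hence $h_j(v_j)=0$ with conditional probability at most $(\sqrt{\ell_j}+10)/\ell_j$. For large $k$ these numbers sum to less than $0.01$.

It follows that $h_0(v_0)\ne0$ with probability at least $0.9$. At every such site, $f$ and $f'$ differ on a terminal. Their expected Hamming distance is therefore at least $3\delta n^2$. Letting $\beta\to\infty$ gives the same bound for the optimal labelings.

For finite $\beta$ we must still pass from samples to marginals. We have

$$\frac{\partial\mu_p(a)}{\partial\eta_{p,a}}=-\beta\sigma\,\mu_p(a)\big(1-\mu_p(a)\big).$$

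Gaussian integration by parts gives $\mathbb E[\mu_p(a)(1-\mu_p(a))]\le1/(\beta\sigma)$. So two independent samples of $\mu^\xi$ differ at $p$ with probability at most $|L|/(\beta\sigma)\le\delta$. Consequently

$$\Pr[f(p)\ne f'(p)]\le\delta+\mathbb E\|\mu^\xi_p-\mu^{\xi+g_0}_p\|_{TV}.$$

Sum over $p$. Finally, for the given $\beta\le\infty$, fix a value of $\xi$ that does at least as well as the average. □

### 6.2 The infinite grid

**Theorem 6.2.** *Let $d$ be a semimetric that is not submodular, take $\delta,\sigma_*$ from Theorem 6.1, and let $0<\sigma\le\sigma_*$. For every $\beta$ with $|L|/(\delta\sigma)\le\beta\le\infty$ there is a stationary ergodic cost field on $\mathbb Z^2$, independent of the noise and taking finitely many values, for which the following holds almost surely.*

**(a)** *If $\beta=\infty$, there are two optimal labelings that disagree on a set of density at least $\delta$.*

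**(b)** *If $\beta<\infty$, there are two Gibbs states $\mu,\mu'$ with*

$$\lim_{\rho\to\infty}\frac1{|B_\rho|}\sum_{p\in B_\rho}\|\mu_p-\mu'_p\|_{TV}\ge\delta .$$

*In either case there is a deterministic bounded cost field for which (2) fails almost surely.*

**Proof:** Take the quadruple $(c,\eta,\mu,\mu')$ of Theorem 6.1. Extend it to $\mathbb Z^2$ by a fixed cost vector, fresh noise and a fixed label. Translate it so that a uniformly random pixel of the $n\times n$ grid becomes the origin. For $\beta=\infty$, regard $\mu,\mu'$ as labelings.

The law of $\eta$ is fixed, and the other three components range over compact spaces. So the quadruples converge in law along a subsequence. The limit is stationary, and in it $\eta$ is still an independent Gaussian field, independent of $c$. By continuity, $\mathbb E\|\mu_0-\mu'_0\|_{TV}\ge2\delta$.

Any fixed finite window avoids the border and the two strips with probability tending to one. When it does, both $\mu$ and $\mu'$ satisfy the Gibbs condition, or the optimality condition, in that window for the same costs $c+\sigma\eta$. These conditions are closed. In the limit they therefore hold almost surely in every window.

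By the ergodic theorem, the spatial average of $\|\mu_p-\mu'_p\|_{TV}$ converges, and its limit is at least $\delta$ with positive probability. Consider the set of pairs $(c,\eta)$ that admit two states as in the theorem. It is translation invariant and analytic, hence measurable, and it has positive probability. It keeps positive probability when the law of $c$ is replaced by a suitable ergodic component. The product of an ergodic field and an i.i.d. field is ergodic, so that probability is one.

By Fubini's theorem, almost every realization of this cost field has the same property as a deterministic field. An optimal labeling is optimal on $B_\rho$ for its own boundary values, and a Gibbs state restricts to a mixture of the distributions $\mu^\tau$. By convexity, the left side of (2) has lower limit at least $\delta$. □

## 7 Consequences for per-instance bounds and local algorithms

**Corollary 7.1.** *Let $d$ be non-submodular and $0<\sigma\le\sigma_*$. Consider the instances $c,c'$ of Theorem 6.1 for $\beta=\infty$.*

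**(a)** *The noisy instance $c$ has a labeling of excess cost $o(n^2)$ whose expected Hamming distance from the optimal labeling is at least $2\delta n^2$.*

**(b)** *Suppose a possibly randomized rule labels each pixel using only its position and the noisy costs within distance $o(n)$. On one of the two instances, it disagrees with the optimal labeling on at least $(\delta-o(1))n^2$ pixels in expectation.*

**Proof:** The fields $c,c'$ differ by a bounded amount on $o(n^2)$ pixels. The optimal labeling for $c'$ therefore has excess cost $o(n^2)$ for $c$, which proves (a). For (b), run the rule on both instances with the same noise and the same random choices. Its two outputs agree on all but $o(n^2)$ pixels, and the triangle inequality gives the claim. □

Theorem 2.1 and Corollary 7.1 answer the question of the introduction. For a submodular distance, a sufficiently small additive suboptimality bound per pixel also controls the labeling, whatever the underlying label costs. For any other semimetric and weak noise, even exact knowledge of the excess cost gives no such guarantee, and some further assumption on the instance, such as the stability used in [3], is needed.
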